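# Must a Model Contain Its Training Data? Verbatim Memorization at Any Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained models can be made to reproduce their training examples. Existing theory shows that some memorization is necessary, but the lower bounds for classification concern labels or mutual information. The strongest of them apply only to nearly optimal learners, and they weaken quickly as more data becomes available.

We show that verbatim, efficiently extractable memorization can be necessary for any nontrivial accuracy. We start from an arbitrary distribution of records and append a vanishing fraction of extra bits. This gives a binary classification task on $d$-bit inputs that can be learned from $(1+o(1))k$ examples. Every learner with at most $kd/\mathrm{polylog}(d)$ examples that noticeably beats random guessing outputs a model from which $(1-o(1))k$ training records can be recovered exactly. The attack runs in polynomial time, uses only predicted labels and fresh data, and outputs only training records. The theorem is unconditional. The number of records is asymptotically optimal, and the sample size is optimal up to logarithmic factors. For polynomial-time learners, a standard cryptographic assumption removes the limit on the sample size.

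## 1 Introduction

A model that reveals its training examples is a privacy risk. It matters whether this is a defect of current training methods or a requirement of the learning problem. Feldman [Fel20] showed that on long-tailed data, nearly optimal learners must memorize the *labels* of rare examples. Brown, Bun, Feldman, Smith and Talwar [BBFST21] gave tasks on which nearly optimal models must carry almost all the *information* in such examples. They left open the general question of whether an efficient attacker can recover it.

These results leave three ways out. One could give up some accuracy. One could collect more data: for the Gaussian clusters studied by Feldman, Kornowski and Lyu [FKL25], the necessary information falls from order $d$ bits with one example to about $d/n$ bits with $n$ examples. Or one could hope that the retained information, perhaps an average of many examples, cannot be turned into any single example.

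### 1.1 Our contribution

We give tasks on which all three fail at once. As in the works above, a task is a distribution over data distributions $P_\theta$. The learner knows the task but not $\theta$. An *extractor* can query the trained classifier and draw fresh labeled examples from $P_\theta$. It is not given $\theta$, the training set or the learning algorithm.

**Theorem 1.** *Let $\mu$ be any distribution on $\{0,1\}^\ell$, and let $1\le k\le\mathrm{poly}(\ell)$. There is a binary classification task with balanced, noiseless labels and inputs of length $d=(1+o(1))\ell$ with the following properties. Each input contains a record $z\sim\mu$ that is independent of $\theta$ and of the label.*

*(a) A polynomial-time learner achieves expected error $o(1)$ from $(1+o(1))k$ examples.*

*(b) For all $\gamma,\beta\ge1/\mathrm{poly}(\ell)$ there is a polynomial-time extractor such that the following holds for all large $\ell$. Let any learner produce a classifier $h$ from $n\le k\ell/\log^{21}\ell$ examples. With probability at least $1-\beta$, the extractor outputs only training records, and if $h$ has error at most $1/2-\gamma$, it outputs the records of at least $(1-o(1))k$ training examples.*

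The learner may be computationally unbounded, and $h$ may be any function. If the learner uses only the $(1+o(1))k$ examples it needs, then almost every bit of its training set is recovered. Giving it $d/\mathrm{polylog}(d)$ times more data does not reduce the number of records it must expose.

The number of records is optimal by (a). The sample size is optimal up to logarithmic factors, because at constant accuracy $O(kd)$ examples always suffice to prevent extraction (Proposition 6). The task is constructed for this purpose, and we do not claim that natural data has its structure.

#### 1.1.1 Overview

Each example belongs to one of $M$ buckets. Besides its record, it carries short *tags* and a *question*. The question splits the label into shares and hides each share in *clues* addressed to another bucket. Any example from that bucket can read the clues by combining its tags with its record. Each clue uses one symbol of an error-correcting encoding of the record. Questions are therefore short, while answering them requires symbols from all over the codeword.

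Our main result (Theorem 2) determines the trade-off between accuracy and exposure. Let $\psi(j)$ be the probability that $j$ fixed buckets hold enough shares to determine the label. If $Z$ is the extractor's output, then
$$1-2\,\mathrm{err}(h)\le\psi(|Z|)+\gamma .$$
Storing $|Z|$ examples essentially attains this bound.

There are three obstacles to proving it.

**The model can combine examples.** Clues are linear equations, so a sum of examples might serve as well as one example. We apply the equations to nonlinear features whose short sums can be decoded into their summands.

**The model can detect probing.** It can check a query against all its training examples and refuse to answer inconsistent ones. The extractor therefore starts from real examples and erases only those clues that the model's accuracy does not depend on. It then varies one remaining clue at a time. The training set imposes only $O(\log d)$ equations on that clue, so a model that relies on it has a noticeable Fourier coefficient.

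**The model can plant decoys.** A genuine Fourier coefficient comes with a tag. The learner cannot forge this tag, and the extractor can check it using fresh data.

Section 3 applies the result to long-tailed mixtures. Section 4 studies what happens beyond $kd$ examples.

### 1.2 Known empirical evidence

Training text has been extracted verbatim from language models through queries [Car+21]. Brown et al. [BBFST21] recovered most bits of singleton examples from particular classifiers trained on synthetic clusters. Such experiments concern specific training algorithms. Theorem 1 shows that there are tasks on which no change of algorithm prevents the attack.

### 1.3 Related work

The closest lower bounds for classification are the mutual information bounds of [BBFST21, FKL25]. For stochastic convex optimization, Attias et al. [ADHLR24] show that accurate learners permit membership inference. Levi and Dagan [LD26] turn this into efficient exact reconstruction of $\Omega(n)$ points. Their theorem applies when $n$ is of the order of the optimal sample complexity and $d\gtrsim n^8$. Their points have about $d^{1/4}$ bits of entropy, and their attacker reads the learned parameter vector.

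Our construction uses ideas from traitor tracing, whose connection to privacy is due to Dwork et al. [DNRRV09]. Hashing users into small groups goes back to Chor, Fiat and Naor [CFN94]. Our clues are a variant of the linear schemes of Kurosawa and Desmedt [KD98] and Boneh and Franklin [BF99]. Kiayias and Yung [KY01] studied decoders that detect probing in such schemes. List decoding was applied to tracing in [SSW01], threshold tracing appears in [BPR24], and recovery of information embedded in keys was introduced in [NWZ16]. Random thresholds, which we use to stabilize estimates, are a standard tool in replicable learning [ILPS22].

What is new here is achieving the following together, with no computational assumption: the record fills almost the whole example, the sample size is nearly optimal, and the attacker needs no secret.

For distribution-free PAC learning, Bun and Zhandry [BZ16] use order-revealing encryption to show that efficient learners can be forced to allow reidentification of a training example. Stemmer and Tsfadia [ST26] prove unconditionally that privately learning a class $\mathcal H$ of VC dimension two can require $\Omega(\log\log\log|\mathcal H|)$ examples.

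## 2 Extracting Training Data from an Arbitrary Model

### 2.1 Preliminaries

All asymptotics are in $\ell$. A quantity is *negligible* if it is $\ell^{-\omega(1)}$. The advantage of a classifier is
$$\mathrm{adv}(h):=1-2\,\mathrm{err}(h)=\mathbb E_{(x,y)\sim P_\theta}(-1)^{h(x)+y}.$$
We fix the parameters
$$c=\lceil\log_2\ell\rceil,\quad \lambda=c^2,\quad b=\lambda^3,\quad t=\lceil\ell/b\rceil,\quad R=9\lambda t,\quad p=4\lambda,\quad \Lambda=\lfloor\ell/\lambda^8\rfloor .$$

Let $\mathbb F$ be the field with $2^b$ elements, identified with $\mathbb F_2^b$. Fix distinct $\xi_1,\dots,\xi_R\in\mathbb F$. We view a record $z$ as a polynomial over $\mathbb F$ of degree less than $t$, and call $z_\rho:=z(\xi_\rho)$ its $\rho$-th *symbol*. Put $m=1+2cb$ and define
$$\phi(w):=(1,w,w^2,\dots,w^{2c})\in\mathbb F_2\times\mathbb F^{2c}=\mathbb F_2^m .$$
By the Vandermonde determinant, the images under $\phi$ of any $2c+1$ distinct elements are linearly independent.

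We use three known algorithms.

* **Fourier decoding [GL89].** Suppose we have oracle access to $g:\mathbb F_2^N\to\{\pm1\}$ and a number $\tau>0$. In time $\mathrm{poly}(N,1/\tau,\lambda)$ one can output a list that, except with probability $2^{-\lambda}$, contains every $v$ with $|\hat g(v)|\ge\tau$.
* **BCH decoding [DORS08].** A set $W\subseteq\mathbb F$ with $|W|\le c$ can be recovered from $\sum_{w\in W}\phi(w)$ in time $\mathrm{poly}(c,b)$. The power sums determine the nonzero elements, and the first coordinate then determines whether $0\in W$.
* **List decoding [GS99].** Given at most $R$ distinct points of $\mathbb F^2$, one can find in polynomial time all polynomials of degree less than $t$ that pass through more than $\sqrt{tR}$ of them.

### 2.2 Problem setup

The task depends on $\mu$ and on integers $M\le\mathrm{poly}(\ell)$ and $1\le\kappa\le q\le\min\{\Lambda,M-1\}$. We identify the *buckets* $a\in[M]$ with distinct nonzero elements of $\mathbb F$. A *cell* is a pair $e=(a,\rho)\in[M]\times[R]$. The parameter $\theta$ consists of an independent uniform matrix $A_e\in\mathbb F_2^{p\times m}$ for each cell.

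A *clue* for a bit $\sigma$ in cell $e$ is a vector $v=(r,u)\in\mathbb F_2^{p+m}$, where $r\in\mathbb F_2^p$ is uniform and
$$u=A_e^\top r+(\sigma,0,\dots,0).$$
Define $\mathrm{key}_e(w):=(A_e\phi(w),\phi(w))$. The first coordinate of $\phi(w)$ is 1, so
$$\langle v,\mathrm{key}_e(w)\rangle=\sigma\qquad\text{for every }w\in\mathbb F. \tag{1}$$

An example $(x,y)\sim P_\theta$ is generated as follows.

1. Independently draw a uniform bucket $a$, a record $z\sim\mu$ and a uniform label $y\in\{0,1\}$.
2. Compute the *tags* $A_{a,\rho}\,\phi(z_\rho)$ for all $\rho\in[R]$.
3. Draw a uniform $q$-element set $B\subseteq[M]\setminus\{a\}$. Draw a uniform polynomial $s$ over $\mathbb F$ of degree less than $\kappa$ with $s(0)=y$. The *share* of $a'\in B$ is $s(a')$. Any $\kappa$ shares determine $y$, and fewer are independent of $y$ [Sha79].
4. For each $a'\in B$, write each of the $b$ bits of $s(a')$ as a sum of $\lambda$ otherwise uniform bits, called *hidden bits*. For each hidden bit, draw an independent uniform $\rho\in[R]$, and write down the cell $(a',\rho)$ and a fresh clue for the bit in that cell. The resulting list is the *question*.

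The input $x$ consists of $a$, $z$, the tags and the question. Given $\theta$, it determines $y$. The tags take $Rp=O(\ell/\lambda)$ bits, and the question takes $O(qb\lambda m)=O(\ell/c)$ bits. Hence $d=\ell+O(\ell/\log\ell)$.

Let $\psi(j)$ be the probability that a uniform $q$-element subset of $[M-1]$ contains at least $\kappa$ elements of $[j]$. This function is nondecreasing.

By (1), a stored example can read every clue addressed to its bucket. A learner that stores examples from $j$ distinct buckets can output the label whenever it obtains $\kappa$ shares, and output 0 otherwise. It achieves
$$\mathrm{adv}(h)\ge(1-j/M)\,\psi(j). \tag{2}$$

### 2.3 The cost of not memorizing

The next theorem says that (2) is essentially the best possible for a model that exposes $j$ records.

**Theorem 2.** *For all $\gamma,\beta\in(0,1)$ that are at least $1/\mathrm{poly}(\ell)$, there is a polynomial-time extractor such that the following holds for all large $\ell$. Let $n\le M$, and let $h$ be the output of any learner on $S\sim P_\theta^n$. With probability at least $1-\beta$, the extractor outputs a set $Z$ of pairs $(a,z)$ such that each pair is the bucket and record of an example in $S$, and*
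$$\mathrm{adv}(h)\le\psi(|Z|)+\gamma .$$

We first describe what test examples look like to the learner. Call $S$ *light* if every bucket contains at most $c$ of its examples and every cell contains at most $\lambda$ of its clues.

For a cell $e=(a',\rho)$, let $W_e$ be the set of $\rho$-th symbols of the training records in bucket $a'$. We call the vectors $\mathrm{key}_e(w)$, $w\in W_e$, the *training keys* of $e$. They can be read from $S$, and they are linearly independent if $S$ is light. Put
$$C_e(\sigma):=\{v:\langle v,\mathrm{key}_e(w)\rangle=\sigma\text{ for all }w\in W_e\}.$$

Fix a bucket $a$, and let $P_{\theta,a}$ be $P_\theta$ conditioned on the example lying in bucket $a$. The *view* for $a$ consists of $S$, the random choices made in steps 1–4 to generate $S$, the classifier $h$, and the matrices of bucket $a$.

For a light view, define $Q_a$ in the same way as $P_{\theta,a}$, except that each clue for $\sigma$ in cell $e$ is drawn independently and uniformly from $C_e(\sigma)$. The distribution $Q_a$ is determined by the view. We prove the following lemma in Appendix A.

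**Lemma 3.** *If $n\le M$, then $S$ is light except with negligible probability. Conditioned on any light view for $a$, the following hold.*

*(i) Let $f$ be a fixed, possibly randomized function with $|f|\le2$, and let $\epsilon\ge1/\mathrm{poly}(\ell)$. Then $|\mathbb E_{P_{\theta,a}}f-\mathbb E_{Q_a}f|\le\epsilon$, except with negligible probability over $\theta$.*

*(ii) Let $e$ be a cell outside bucket $a$. Suppose a list of polynomially many vectors is computed from the view, one example from $P_{\theta,a}$ and independent coins. Except with negligible probability, every listed vector of the form $(A_eu,u)$ lies in the span of the training keys of $e$.*

**Proof of Theorem 2.** Put $G=MR$, $L=b\lambda$, and
$$\eta=\frac{\gamma}{4G},\qquad \epsilon=\frac{\beta\eta}{16MG^2},\qquad \tau=\frac{\eta}{2^{c+1}L}.$$
These three numbers are inverse polynomial, since $2^c\le2\ell$. An example has at most $L$ clues in any cell.

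To *erase* a clue is to replace it by a uniform vector while keeping the name of its cell. For a set $K$ of cells, let $x^K$ be $x$ with all clues outside $K$ erased.

**The extractor.** It samples from a chosen bucket by rejection. It first draws $N_0=\lceil4Gm/\beta\rceil$ reference examples from each bucket. For each cell $e$, let $Y_e$ be the span of the keys for $e$ that these examples contain. Every vector in $Y_e$ has the form $(A_eu,u)$.

It then performs the following steps separately for each $a\in[M]$, and outputs the union of the results.

1. *Prune.* Start with $K$ equal to the set of all cells outside bucket $a$. Pass over the cells $e\in K$. For each, use fresh examples to estimate
$$\mathbb E_{P_{\theta,a}}\big[(-1)^{y+h(x^K)}-(-1)^{y+h(x^{K\setminus\{e\}})}\big]$$
to within $\epsilon/2$, with negligible failure probability. Draw a fresh uniform threshold in $[\eta,2\eta]$, and delete $e$ if the estimate is below it. Repeat until a pass deletes nothing.

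2. *Read.* For each $e\in K$, repeat the following $\lceil8L\lambda/\eta\rceil$ times.
   * Draw $x$ from $P_{\theta,a}$ and a uniform $j\in[L]$. Skip the trial if $x$ has fewer than $j$ clues in $e$.
   * Form $x^K$ and also erase its first $j-1$ clues in $e$.
   * Let $g(v)$ be the value of $(-1)^h$ on this input with its $j$-th clue in $e$ replaced by $v$. Run Fourier decoding on $g$ with threshold $\tau$.

   If some listed vector is nonzero and lies in $Y_e$, take the first such vector. Apply BCH decoding to its last $m$ coordinates, and store one of the resulting elements as $w_e$.

3. *Assemble.* For each bucket $a'$, apply list decoding to the stored points $(\xi_\rho,w_{a',\rho})$. Output $(a',z)$ for every record $z$ that passes through at least $R/(2c)$ of them. List decoding applies because $R/(2c)=4.5ct>3ct=\sqrt{tR}$.

The running time is polynomial. In the analysis we take union bounds over polynomially many negligible events without further comment.

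**The reference examples suffice.** Among $N_0+1$ exchangeable vectors in $\mathbb F_2^m$, a given one lies outside the span of the others with probability at most $m/(N_0+1)$. Apply this to $\phi(z_\rho)$ for each training record $z$ and each $\rho$, together with the reference records of the same bucket. Keys are linear in $\phi$. So, except with probability $nRm/N_0\le\beta/4$, every $Y_e$ contains all training keys of $e$.

**Pruning follows an ideal run.** Fix $a$ and a light view, and put
$$\Phi(K):=\mathbb E_{Q_a}(-1)^{y+h(x^K)}.$$
The *ideal run* of step 1 uses the same thresholds, but replaces each estimate by $\Phi(K)-\Phi(K\setminus\{e\})$. It makes at most $G^2$ comparisons and depends only on the view and the thresholds.

We may therefore apply Lemma 3(i) to every set visited by the ideal run. Except with negligible probability, all estimates computed along that run are within $\epsilon$ of their ideal values. Each fresh threshold falls within $\epsilon$ of the corresponding ideal value with probability at most $2\epsilon/\eta$. By induction on the comparisons, the real and ideal runs coincide for all $a$, except with probability $\beta/8$ plus a negligible term.

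From now on we analyze the extractor with step 1 replaced by the ideal run. Let $K_0$ be its initial set and $K$ its final set. Each deletion lowers $\Phi$ by less than $2\eta$, and the last pass deletes nothing. Hence
$$\Phi(K)\ge\Phi(K_0)-\gamma/2,\qquad \Phi(K)-\Phi(K\setminus\{e\})\ge\eta\quad\text{for all }e\in K. \tag{3}$$

**Every remaining cell yields a training symbol.** Fix $e\in K$, and consider a trial of step 2 with the example drawn from $Q_a$. Let $\sigma$ be the hidden bit of the selected clue, and put
$$\Delta:=\mathbb E_{v\in C_e(\sigma)}\,g(v)-\mathbb E_v\,g(v).$$
Set $\Delta=0$ if the trial is skipped.

Under $Q_a$, the selected clue is uniform on $C_e(\sigma)$ given all other choices. Erasing the clues of $e$ one at a time and telescoping gives
$$\Phi(K)-\Phi(K\setminus\{e\})=L\cdot\mathbb E[(-1)^y\Delta].$$
By (3), $\mathbb E|\Delta|\ge\eta/L$. Since $|\Delta|\le2$, we have $|\Delta|\ge\eta/(2L)$ with probability at least $\eta/(4L)$.

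The training keys are linearly independent. The uniform distribution on $C_e(\sigma)$ therefore has density
$$\prod_{w\in W_e}\big(1+(-1)^{\sigma+\langle v,\mathrm{key}_e(w)\rangle}\big)$$
with respect to the uniform distribution on $\mathbb F_2^{p+m}$. Expanding the product gives
$$\Delta=\sum_{\emptyset\ne W\subseteq W_e}(-1)^{\sigma|W|}\;\hat g\Big(\sum_{w\in W}\mathrm{key}_e(w)\Big).$$
There are fewer than $2^c$ terms. So with probability at least $\eta/(4L)$, some nonempty sum of training keys has a Fourier coefficient of magnitude at least $\tau$.

Given the view and $K$, this event depends only on the example and the coins of the trial. By Lemma 3(i), its probability under $P_{\theta,a}$ is at least $\eta/(8L)$, except with negligible probability over $\theta$. Hence, except with negligible probability, some trial lists such a sum. The sum is nonzero and lies in $Y_e$.

Conversely, by Lemma 3(ii), every listed vector in $Y_e$ is a sum of training keys. BCH decoding of the chosen vector thus returns a nonempty subset of $W_e$. We conclude that $w_e$ is defined and belongs to $W_e$ for every $e\in K$.

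**Symbols yield records.** Let $J$ be the set of buckets with at least $R/2$ cells in $K$. Each stored symbol comes from one of at most $c$ training records in its bucket. For each $a'\in J$, one of these records passes through at least $R/(2c)$ stored points, and so it is output. Thus $|J|\le|Z|$.

Any output record passes through at least $R/(2c)\ge ct$ stored points. It therefore agrees with some training record of the same bucket in at least $t$ places. Both have degree less than $t$, so they are equal.

**The other buckets give no advantage.** Consider a bucket in $B\setminus J$. Each of its clues is erased in $x^K$ independently, with probability greater than $1/2$. Except with probability $qb2^{-\lambda}$, every share bit of every such bucket has an erased clue. The remaining hidden bits of these buckets are then uniform and independent of all the shares and of $y$.

If in addition $|B\cap J|<\kappa$, the shares of $B\cap J$ are independent of $y$, and hence so is $x^K$. Both conditions concern only $B$ and the names of the cells, which are independent of $y$. Therefore
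$$\Phi(K)\le\psi(|J|)+qb2^{-\lambda}.$$

By Lemma 3(i) and (3), the advantage of $h$ on $P_{\theta,a}$ is at most
$$\Phi(K_0)+\epsilon\;\le\;\psi(|Z|)+qb2^{-\lambda}+\gamma/2+\epsilon\;\le\;\psi(|Z|)+\gamma .$$
Averaging over $a$ gives the stated bound. The total failure probability is at most $3\beta/8$ plus a negligible term, which is at most $\beta$ for large $\ell$. ∎

### 2.4 From the trade-off to a threshold

**Proof of Theorem 1.** Take $q=\Lambda$. We choose $M$ and $\kappa$ so that $\psi$ rises from nearly 0 to nearly 1 around $k$.

If $k\le\lambda^2$, take $M=\Lambda+1$ and $\kappa=k$. Then $\psi(j)=0$ for $j<k$ and $\psi(j)=1$ for $j\ge k$. With probability $1-O(k^2/M)$, a sample of $k$ examples has distinct buckets, so (2) gives (a).

If $k>\lambda^2$, take $\kappa=\lambda^2$ and $M=1+\lceil k\Lambda/\lambda^2\rceil$. The intersection size in the definition of $\psi(j)$ is hypergeometric with mean $(1-O(1/\Lambda))\kappa j/k$. Since $\kappa/c^2=\lambda$, Chernoff bounds for sampling without replacement give
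$$\psi(j)\le e^{-\Omega(\lambda)}\ \text{ for } j\le(1-1/c)k,\qquad \psi(j)\ge1-e^{-\Omega(\lambda)}\ \text{ for } j\ge(1+1/c)k .$$
Among $\lceil(1+2/c)k\rceil$ examples, the expected number that repeat an earlier bucket is $O(k^2/M)=o(k/c)$. By Markov's inequality, they occupy at least $(1+1/c)k$ buckets with probability $1-o(1)$. As $k/M=o(1)$, (2) again gives (a).

In both cases $M\ge k\Lambda/\lambda^2\ge k\ell/\log^{21}\ell$ for large $\ell$, so Theorem 2 applies. Error at most $1/2-\gamma$ means advantage at least $2\gamma$. Hence $\psi(|Z|)\ge\gamma$, which forces $|Z|>(1-1/c)k$. ∎

Extraction also gives a lower bound on the information measure used in [BBFST21, FKL25].

**Corollary 4.** *Let $\mu$ be uniform in Theorem 1. Suppose a learner with $n\le k\ell/\log^{21}\ell$ examples has error at most $1/2-\gamma$ with probability $\pi$. Then $I(h;S\mid\theta)\ge(\pi-o(1))\,kd$.*

**Proof.** Take $\beta=1/\ell$ and $j=\lceil(1-1/c)k\rceil$. Consider the event that the first $j$ outputs of the extractor are the records of $j$ distinct training examples. It has probability at least $\pi-\beta$. If $h$ were independent of $S$ given $\theta$, its probability would be at most $(n2^{-\ell})^j$. Data processing for relative entropy gives
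$$I(h;S\mid\theta)\ge(\pi-\beta)\,j\,(\ell-\log_2n)-1 .$$
The claim follows since $d=(1+o(1))\ell$ and $\log_2 n=o(\ell)$. ∎

## 3 Mixture Models

In the long-tail model of [Fel20], the need for memorization comes mainly from subpopulations observed once. We now obtain a bound that covers subpopulations observed up to $d/\mathrm{polylog}(d)$ times.

Consider $N\le\mathrm{poly}(\ell)$ subpopulations with frequencies $\alpha_1,\dots,\alpha_N$, each at least $1/\mathrm{poly}(\ell)$. The frequencies may be fixed or drawn from a prior. Each subpopulation is an independent copy of the task of Theorem 1 with $k=1$, and its index is part of the input. Let $T$ be the set of subpopulations with at most $\Lambda$ training examples.

**Theorem 5.** *For all $\gamma,\beta\ge1/\mathrm{poly}(\ell)$, there is a polynomial-time extractor such that the following holds for all large $\ell$, every learner and every sample size. Let $E$ be the set of subpopulations from which it recovers a training record. With probability at least $1-\beta$,*
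$$\mathrm{err}(h)\ge\Big(\frac12-\gamma\Big)\sum_{i\in T\setminus E}\alpha_i .$$

**Proof.** Run the extractor of Theorem 2 on each subpopulation, with failure probability $\beta/(2N)$. Fresh examples are obtained by rejection, which fails with negligible probability.

Fix $i$. Condition on the frequencies, on the subpopulation of every training example, and on the parameters and examples of all other subpopulations. If $i\in T$, the restriction of $h$ to subpopulation $i$ is the output of a learner with at most $\Lambda$ examples. Since $\psi(0)=0$, either a training record is recovered or the advantage on subpopulation $i$ is at most $\gamma$. A union bound over $i$ completes the proof. ∎

For example, take Zipf frequencies with $N=n=\ell^C$ for a constant $C\ge1$. With high probability, $T$ contains every subpopulation of rank at least $n/\Lambda$. These carry a $1/C-o(1)$ fraction of the distribution. On each of them, the model either exposes an entire record or is essentially guessing.

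## 4 Memorization, Privacy and Computation

### 4.1 Enough data prevents extraction

The following consequence of the generic private learner of [KLNRS11] shows that the sample size in Theorem 1 cannot be improved by more than logarithmic factors.

**Proposition 6.** *Suppose a task on $d$-bit inputs can be learned with expected error $\alpha$ from $k$ examples. Then a 1-differentially private learner achieves expected error $\alpha+\gamma$ from $n=O((kd+\log(1/\gamma))/\gamma^2)$ examples.*

*Suppose also that the records are uniform $\ell$-bit strings independent of $\theta$. Then any extractor that outputs at most $2^{\ell/2}$ strings finds a training record of this learner with probability at most $3n2^{-\ell/2}$.*

**Proof.** Draw and fix the coins of the given learner. Its outputs on all possible samples of size $k$ form a class of at most $2^{k(d+1)}$ functions. The expected error of the best function in this class is at most $\alpha$.

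By [KLNRS11], for any finite class $\mathcal H$ there is a 1-differentially private learner that uses $O((\log|\mathcal H|+\log(1/\gamma))/\gamma^2)$ examples and has excess error at most $\gamma/2$, except with probability $\gamma/2$. Applying it to this class proves the first claim.

For the second claim, replace the $i$-th training example by a fixed one. The extractor's output is then independent of the $i$-th record, and contains it with probability at most $2^{-\ell/2}$. By privacy, restoring the example multiplies this probability by at most $e$. Sum over $i$. ∎

### 4.2 Efficient learners

The learner in Proposition 6 takes exponential time. Under a cryptographic assumption, no polynomial amount of data lets an efficient learner avoid extraction.

An *embedded-identity traitor tracing scheme* is a public-key encryption scheme in which a master secret issues a decryption key for any identity $z\in\{0,1\}^\ell$. Each key decrypts correctly, except with negligible probability.

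We require the following for all polynomials $Q$ and $1/\eta$. Let an efficient adversary receive the public key and at most $Q$ keys for identities of its choice. It outputs a circuit $D$ and two messages. An efficient tracer receives the master secret, $Q$, $\eta$, the messages and oracle access to $D$. Except with negligible probability:

* the tracer outputs only identities whose keys were issued; and
* it outputs at least one identity if the acceptance probabilities of $D$ on encryptions of the two messages differ by at least $\eta$.

Goyal, Koppula and Waters [GKW19] construct such schemes from the learning with errors assumption. They state the second condition as an inequality between two probabilities. The form above follows by letting the adversary estimate the gap and output a constant circuit when the gap is small. A constant circuit is traced to nobody, by the first condition applied to an adversary with no keys.

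**Theorem 7.** *Assume such a scheme exists. For every $k\le\mathrm{poly}(\ell)$ there is a task with $\mathrm{poly}(\ell)$-bit inputs and uniform $\ell$-bit records that can be learned efficiently to expected error $O(1/\ell)$ from $k$ examples.*

*For every polynomial $n$ and every $\gamma\ge1/\mathrm{poly}(\ell)$, there is an efficient extractor that is given $\theta$ and has the following property. Let any polynomial-time learner output a circuit $h$ from $n$ examples. Except with negligible probability, the extractor outputs only training records, and it outputs at least $k$ of them if $\mathrm{adv}(h)\ge\gamma$.*

**Proof.** Take $M=\ell(k+1)^2$, $q=M-1$ and $\kappa=k$. Let $\theta$ consist of an independent scheme for each bucket. Generate examples as in Section 2.2, with two changes. The tags are replaced by a key for identity $z$ in scheme $a$. The clues for each $a'\in B$ are replaced by one encryption of $s(a')$ in scheme $a'$.

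With probability $1-O(1/\ell)$, the $k$ training examples and a test example lie in distinct buckets. The stored keys then decrypt $k$ shares and recover the label.

We now describe the extractor. Erasing a bucket means replacing its ciphertext by an encryption of 0. For each $a$, and for sets $K\subseteq[M]\setminus\{a\}$ of unerased buckets, define
$$\Phi(K):=\mathbb E_{P_{\theta,a}}(-1)^{y+h(x^K)}.$$
Put $\eta=\gamma/(4M)$. Prune as before, estimating differences to within $\eta/2$ and using the fixed threshold $3\eta/2$. The final set $K$ satisfies (3), with buckets in place of cells.

If $\mathrm{adv}(h)\ge\gamma$, then $\Phi(K)\ge\gamma/2>0$ for some $a$. Fewer than $k$ shares are independent of the label, so $|K|\ge k$ for this $a$.

For every $a$ and every $a'\in K$, draw an example from $P_{\theta,a}$ together with its share $s(a')$. Let $D$ evaluate $h$ on $x^K$ with the ciphertext of $a'$ replaced by the input to $D$. By (3), the expected gap of $D$ between encryptions of $s(a')$ and of 0 is at least $\eta/2$. The gap is therefore at least $\eta/4$ with probability at least $\eta/4$. Repeat this $\lceil4\ell/\eta\rceil$ times, and trace each $D$ in scheme $a'$ with gap parameter $\eta/4$ and $Q=n$.

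Since $a\ne a'$, each such $D$ can be generated efficiently from the public key of $a'$, the keys of the training records in bucket $a'$, and the secrets of the other schemes. The tracing guarantee therefore applies to every call. All outputs are training records, and every $a'\in K$ contributes at least one. Training records are distinct except with negligible probability, so there are at least $k$ outputs. ∎

Unlike Theorem 1, this result gives the extractor $\theta$, and the record is only a small part of the input. Knowing $\theta$ reveals nothing about the training records, because they are independent of it.

## 5 Discussion

On the tasks of Theorem 1, storing examples is essentially the only way to learn. This remains true for a learner that settles for a tiny advantage, and it remains true until the sample is nearly large enough for generic private learning. The learner that stores examples has vanishing training and test error. A small generalization gap, and with it low label memorization in the sense of [Fel20], therefore does not imply that exposure can be avoided.

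The results have two main limitations. First, our tasks use algebraic structure, and the logarithmic factors make the bounds meaningful only asymptotically. We do not know whether natural tasks force verbatim memorization at low accuracy. Second, our efficient learner relies on knowing the task, as in earlier work on memorization. It remains open whether a Boolean concept class of constant VC dimension on $d$-bit inputs can force a distribution-free learner to memorize when it has $d^{\Omega(1)}$ examples.

## A Proof of Lemma 3

**Lightness.** A binomial variable with mean at most 1 exceeds $j$ with probability at most $1/j!$. Since $n\le M$, a given bucket contains more than $c$ examples with probability at most $1/c!$, which is negligible.

The number of training questions that address a given bucket is binomial with mean $nq/M\le\Lambda$. It exceeds $6\Lambda$ with probability at most $2^{-6\Lambda}$. Otherwise the bucket receives at most $6\Lambda b\lambda\le R$ clues, each in an independent uniform cell. A given cell then receives more than $\lambda$ clues with probability at most $1/\lambda!$. A union bound proves the first claim.

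In the same way, a fresh example has at most $\lambda$ clues in every cell, except with negligible probability.

**The conditional law of the matrices.** Fix a light view for $a$ and a cell $e$ outside bucket $a$. Let $V_e$ be the span of $\{\phi(w):w\in W_e\}$. Let $U_e$ be the span of the vectors $r$ in the training clues of $e$. Then $\dim U_e\le\lambda$.

The view reveals exactly the products $A_eu$ for $u\in V_e$ and $A_e^\top r$ for $r\in U_e$. The classifier reveals nothing more, because it depends on $\theta$ only through $S$. The matrices outside bucket $a$ are therefore conditionally independent. Each has the form $A_e=A_e^0+X_e$, where $A_e^0$ is fixed and $X_e$ is a uniform bilinear form on $(\mathbb F_2^p/U_e)\times(\mathbb F_2^m/V_e)$.

Choosing bases of the two quotient spaces gives two facts.

* (A) If $r_1,\dots,r_j$ are linearly independent modulo $U_e$, then $X_e^\top r_1,\dots,X_e^\top r_j$ are independent and uniform on $V_e^\perp$.
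* (B) If $u\notin V_e$, then $X_eu$ is uniform on $U_e^\perp$.

**Proof of (i).** Draw $\theta$ from its conditional law, and then draw two examples from $P_{\theta,a}$. We compare this pair with two independent draws from $Q_a$.

For every $r$, the set $\{u:(r,u)\in C_e(\sigma)\}$ is a coset of $V_e^\perp$. A uniform element of $C_e(\sigma)$ thus consists of a uniform $r$ and a uniform element of this coset. So we can couple the two experiments to make the same choices everywhere except in the second components of the clues.

Except with negligible probability, the two examples together have at most $2\lambda$ clues in each cell. Each new $r$ then falls in the span of $U_e$ and the earlier ones with probability at most $2^{3\lambda-p}=2^{-\lambda}$. If none does, (1) and (A) show that the second components are independent and uniform on their cosets, exactly as under $Q_a$. The two experiments therefore have negligible total variation distance $\delta$.

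Let $F=\mathbb E_{P_{\theta,a}}f$ and $F_0=\mathbb E_{Q_a}f$. Comparing one example and then two gives
$$\mathbb E F=F_0+O(\delta),\qquad \mathbb E F^2=F_0^2+O(\delta).$$
Hence $\mathbb E(F-F_0)^2=O(\delta)$. By Markov's inequality, $\Pr[|F-F_0|>\epsilon]=O(\delta/\epsilon^2)$, which is negligible.

**Proof of (ii).** Condition further on the coins, the additional example and the random choices that generated it. The list is now fixed. Except with negligible probability, this enlarges $U_e$ to dimension at most $2\lambda$. The space $V_e$ is unchanged, because the example's tags belong to bucket $a$.

Consider a listed vector $(\nu,u)$. If $u\in V_e$ and $\nu=A_eu$, the vector lies in the span of the training keys. If $u\notin V_e$, then (B) gives
$$\Pr[\nu=A_eu]\le2^{-(p-2\lambda)}=2^{-2\lambda}.$$
A union bound over the list completes the proof. ∎
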